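# The Optimal ROC of Large Censoring Sensor Networks Observing a Weak Common Gaussian Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study detection of a white Gaussian signal of dimension $r$ that reaches $N$ sensors in independent white Gaussian noise. Each sensor may send one packet of $k$ nats, and does so with probability at most $p$ when no target is present. Packets are lost independently. For weak signals with known attenuations and delays, we determine the limiting ROC curve, optimized jointly over all feature vectors, censoring rules and fusion rules. The limit is $N,k,r\to\infty$ with $k/r\to0$ and $p$ fixed. There are three main findings. 1) The optimal squared deflection is an explicit sum of an energy term and a coherent term. Without feedback, two-sided energy censoring attains it, although the sensors are dependent. 2) If sensors hear earlier delivered packets, and the bound $p$ holds whatever they hear, the coherent term is multiplied by an explicit factor that is unbounded as $p\to0$. 3) In the regime where the coherent term vanishes, censored energies with Naive Bayes fusion are asymptotically Bayes optimal, even for an unknown trajectory with an arbitrary prior.

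**Key words:** Censoring, dependent observations, distributed detection, feedback, local asymptotic normality, missing data, Naive Bayes, vector quantization.

## 1 INTRODUCTION

In **distributed detection**, sensors compress their measurements and a fusion center decides whether a target is present. Battery powered sensors also use **censoring**, which means that they stay silent unless their data is informative. The theory is well developed when sensors are independent under each hypothesis. The optimal no-send region is then an interval of the local likelihood ratio ([3], [15]), and optimal error exponents are known ([18]).

A target that emits a random signal makes the sensors dependent. Hössjer, Nyberg, Petrovic, Sjöberg and Öberg [13] treat this situation for underwater surveillance. Their sensors reduce data to spectral energies, censor small energies and transmit over lossy links. Since the exact likelihood is intractable, their fusion center ignores the dependence, which is the **Naive Bayes** approximation. The detector does well in simulations, and this raises two questions:

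a) What is the best performance of any system with the same activity, packet size and losses?

b) When is nothing lost by using energies, energy censoring and Naive Bayes?

Exact answers for dependent sensors are rare. The general discrete design problem is NP-complete ([19]), and even two Gaussian sensors are difficult ([21]). Locally optimal binary sensor rules for weak random signals are studied in [6]. In [12], dependent censored data is fused by means of copulas, but the form of the censoring rule is assumed, because optimizing it is considered too hard.

The closest results concern distributed testing of a Gaussian mean, without censoring, losses or feedback. Following [2], it is shown in [16] that with shared randomness and $k\le r$, the smallest detectable signal-to-noise ratio has order $\min\{(Nr)^{-1/2},(N^2k)^{-1/2}\}$. Heterogeneous sensors and limited shared randomness are treated in [8]. These results leave multiplicative constants unspecified, so they do not identify an ROC curve or an optimal design.

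Our first contribution answers a) for a large network, a weak signal with flat spectrum and a known geometry. Theorem 1 gives the exact limiting ROC curve. To our knowledge the constants are new even without censoring and losses, where they sharpen the rate of [16] for means of given length (Corollary 2).

The second contribution is the exact value of **feedback**, when sensors speak once and in turn. For independent sensors, feedback often leaves the optimal error exponent unchanged ([17]). Here it multiplies the coherent term by 2.46 without censoring, and by 13.7 at the 5% activity used in [13].

The third contribution concerns b). For identical sensors at the detection limit of energy features, these features are asymptotically optimal precisely when $Nk/r\to0$. In that regime Theorem 2 shows that the architecture of [13], with two-sided censoring, is asymptotically Bayes optimal for unknown trajectories.

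The proofs follow the posterior mean of the signal from one sensor to the next, an idea used for rate bounds in [1]. To obtain exact constants we expand the predictive density of each sensor's data, uniformly over all encoders.

Sections 2 and 3 define the observations and the protocols. The theorems and detectors are given in Section 4, numerical values in Section 5 and open problems in Section 6. All proofs are in the appendices.

## 2 MODEL FOR THE OBSERVATIONS

### 2.1 Received Signals

During one time block, Sensor $j\in\{1,\dots,N\}$ observes $Z_j\in\mathbb R^r$, where
$$H_0:\ Z_j=\varepsilon_j,\qquad H_1:\ Z_j=\sqrt{s_j}\,O_jX+\varepsilon_j. \tag{1}$$
The vectors $X,\varepsilon_1,\dots,\varepsilon_N$ are independent $N(0,I)$, the number $s_j>0$ is the **received signal-to-noise ratio**, and $O_j$ is an orthogonal matrix.

This idealizes the model of [13] with one frequency band and flat spectra. The vector $Z_j$ holds the real Fourier coefficients of the band, and a circular time delay rotates each pair of them. Both $s_j$ and $O_j$ depend on the **trajectory** $\psi$, which is known until Section 4.3.

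### 2.2 Weak Signal Asymptotics

Put $s=\max_js_j$. We consider sequences of networks with
$$N,k,r\to\infty,\qquad k/r\to0,\qquad s^2N(r+Nk)=O(1), \tag{2}$$
where $k$ is the packet size. The last condition says that no sensor has a signal-to-noise ratio of larger order than the detection limit of [16]. No further relation between $N$, $k$ and $r$ is required.

## 3 COMPRESSION AND COMMUNICATION

### 3.1 Protocols

Sensor $j$ either stays silent or transmits one of at most $e^k$ packets, with $k\geq1$. A transmitted packet is delivered with known probability $q_j\in(0,1]$, independently of everything else. The fusion center observes $Y_j$, which is the packet if it arrives and $\emptyset$ otherwise. Thus censored and lost packets cannot be told apart. Put $R_j=1_{\{Y_j\ne\emptyset\}}$.

All nodes share a random variable $U$ that is independent of the data, and we let $\mathcal F_j=\sigma(U,Y_1,\dots,Y_j)$. In a **parallel protocol**, the action of Sensor $j$ is an arbitrary randomized function of $(Z_j,U)$. In a **feedback protocol** it may also depend on $Y_1,\dots,Y_{j-1}$. Both must satisfy the **activity constraint**
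$$P_0(\text{Sensor }j\text{ transmits}\mid\mathcal F_{j-1})\le p\quad\text{a.s.}, \tag{3}$$
where $p\in(0,1]$ is fixed and $P_u$ is the probability under $H_u$. The fusion rule is any randomized test based on $\mathcal F_N$.

Let $\beta_{\rm par}(\alpha)$ and $\beta_{\rm fb}(\alpha)$ be the suprema of the detection probability over the two classes, at false alarm probability at most $\alpha$.

### 3.2 Two Constants

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $G\sim N(0,1)$ and $\lambda=\Phi^{-1}(1-p/2)$. Define
$$\kappa=E\big(G^21_{\{|G|>\lambda\}}\big)=p+2\lambda\varphi(\lambda),\qquad c_*=\max_{x>0}\frac{(1-e^{-x})^2}{x}\approx0.4073. \tag{4}$$
The maximum is attained at the positive root $x_*\approx1.2564$ of $e^x=1+2x$.

The **normal score** of a $\chi^2_n$ variable is its increasing transformation to $N(0,1)$. As $n\to\infty$, its $L^2$ distance from $(\chi_n^2-n)/\sqrt{2n}$ tends to zero, by the Central Limit Theorem and equality of second moments.

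## 4 OPTIMAL DETECTION

### 4.1 The Optimal ROC Curve

Define the **energy term** and the **coherent term**
$$\mathcal E=\frac r2\sum_jq_js_j^2,\qquad \mathcal C=k\Big(\sum_jq_js_j\Big)^2.$$
Both are bounded under (2). Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1** *Assume (1)–(3), with known trajectory. For every $\alpha\in(0,1)$,*
$$\beta_{\rm par}(\alpha)=\Phi(d_{\rm par}-z_\alpha)+o(1),\qquad \beta_{\rm fb}(\alpha)=\Phi(d_{\rm fb}-z_\alpha)+o(1),$$
*where*
$$d_{\rm par}^2=\kappa\,\mathcal E+c_*p^2\,\mathcal C,\qquad d_{\rm fb}^2=\kappa\,\mathcal E+\kappa p\,\mathcal C. \tag{5}$$

**Corollary 1** *Under the same assumptions, suppose that sensors may use $Z_j$ only through the energy $|Z_j|^2$. Then the optimal detection probability is $\Phi(\sqrt{\kappa\mathcal E}-z_\alpha)+o(1)$, with or without feedback.*

**Corollary 2** *Theorem 1 remains true if $X$ is an unknown fixed vector with $|X|^2=r$, and detection probability means the minimum over such vectors.*

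### 4.2 Detectors Attaining the Bound

The detectors use two quantizers. For the scalar one, divide $\{|u|>\lambda\}$ symmetrically into finitely many intervals. Let $f(u)$ be the standard normal conditional mean of the interval containing $u$, and put $f=0$ on $[-\lambda,\lambda]$. Then
$$\kappa_f=Ef(G)^2=E\,Gf(G)$$
can be made arbitrarily close to $\kappa$. Let $k_f$ be the logarithm of the number of intervals.

For the vector quantizer, fix $x>0$ and $\delta\in(0,1)$. By the Gaussian rate distortion theorem ([9]), there is an $n$ and a partition of $\mathbb R^n$ into at most $e^{nx/2}$ cells with the following property. The centroid of the cell containing a standard normal vector has expected squared length at least $n(1-\delta)(1-e^{-x})$.

Reserve $M$ disjoint **groups** of coordinates, each consisting of $\lfloor2(k-k_f)/(nx)\rfloor$ blocks of length $n$. For fixed $M$ this uses $o(r)$ coordinates. Sensor $j$ first undoes the rotation $O_j$, and we still write $Z_j$ for the result. It quantizes each block of group $j\bmod M$ and collects the centroids in $\xi_j\in\mathbb R^r$, with zeros elsewhere. The matrix $Q_j=E_0\xi_j\xi_j'=E_0\xi_jZ_j'$ satisfies
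$$\frac{\operatorname{tr}Q_j}{2k}\ge(1-\delta)\frac{1-e^{-x}}x-o(1),\qquad \frac{\|Q_j\|_F^2}{2k}\ge(1-\delta)^2\frac{(1-e^{-x})^2}x-o(1), \tag{6}$$
where $\|\cdot\|_F$ is the Frobenius norm. The second bound follows from the first because $Q_j$ has rank at most $2k/x$.

Let $G_j$ be the normal score, under $H_0$, of the energy in the unreserved coordinates, and put
$$\hat m_j=\sum_{i<j}\sqrt{s_i}R_i\xi_i.$$
Both detectors reject $H_0$ for large values of $T=\sum_j\tau_j$.

**Parallel detector.** Take $M=1$ and $x=x_*$, which is about 0.906 bits per quantized coordinate. Sensor $j$ transmits $(f(G_j),\xi_j)$ when $|G_j|>\lambda$, and
$$\tau_j=R_j\Big(s_j\sqrt{r/2}\,f(G_j)+\sqrt{s_j}\,\hat m_j'\xi_j\Big). \tag{7}$$
Hence $T$ is a weighted sum of energies plus a weighted sum of pairwise correlations. Censoring depends on energy alone.

**Feedback detector.** Take $M$ large and $x$ small. Let $A_j$ be the projection onto the groups that Sensor $j$ does not quantize, and put
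$$V_j=\frac{s_j\sqrt{r/2}\,G_j+\sqrt{s_j}\,\hat m_j'A_jZ_j}{\hat\omega_j},\qquad \hat\omega_j^2=\frac{rs_j^2}2+s_j\hat m_j'A_j\hat m_j.$$
The sensor transmits $(f(V_j),\xi_j)$ when $|V_j|>\lambda$, and
$$\tau_j=R_j\hat\omega_jf(V_j). \tag{8}$$
Each packet thus reports a test against the current signal estimate, and also improves that estimate for later sensors.

### 4.3 Unknown Trajectory and Naive Bayes

Now let $\psi$ have a prior $\Pi$, which may change with the network. For fixed weights $a_0,a_1>0$, define
$$\text{Risk}=a_0P_0(\text{alarm})+a_1\int P_\psi(\text{no alarm})\,\Pi(d\psi).$$
Let $P_\psi^{\rm NB}$ be the law obtained when the $Z_j$ are independent $N(0,(1+s_j(\psi))I)$. It does not involve the delays. **Naive Bayes fusion** is the rule that minimizes the risk computed from these laws.

In the **energy protocol**, $G_j$ is the normal score of $|Z_j|^2$, and $f(G_j)$ is transmitted when $|G_j|>\lambda$. The quantizer has at most $e^k$ intervals, chosen so that $\kappa_f\to\kappa$. The sensors need no knowledge of $\psi$, $\Pi$ or the $q_j$.

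**Theorem 2** *(i) For every network, feedback protocol and trajectory, the laws of $(U,Y_1,\dots,Y_N)$ have Kullback–Leibler divergence*
$$D(P_\psi\|P_\psi^{\rm NB})\le\frac12\Big(\sum_js_j(\psi)\Big)^2\log(1+e^k). \tag{9}$$
*(ii) Put $s=\sup_{j,\psi}s_j(\psi)$, and assume $N,k,r\to\infty$, $s^2Nr=O(1)$ and $s^2N^2k\to0$. For every sequence of priors, the risk of the energy protocol with Naive Bayes fusion is within $o(1)$ of the infimum over all feedback protocols satisfying (3) and all fusion rules.*

Part (i) is a strong data processing bound, of the kind proved for two terminals in [10]. Corollary 1 shows that the conclusion of (ii) fails under (2) when $\mathcal C$ stays away from zero, even for a known trajectory.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the constants. It includes the rule of [13], which transmits only large energies. For that rule, with no losses and fine quantization, the expansion in Proposition 3 below replaces $\kappa$ by
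$$\kappa_1=p+z_p\varphi(z_p)+\varphi(z_p)^2/(1-p).$$

Table 1: Censoring efficiencies, and the factor by which feedback multiplies the coherent term.

| $p$ | $\kappa$ | $\kappa_1$ | $\kappa/(c_*p)$ |
|---|---|---|---|
| 1 | 1 | 1 | 2.46 |
| 0.2 | 0.650 | 0.534 | 7.98 |
| 0.05 | 0.279 | 0.231 | 13.7 |
| 0.01 | 0.084 | 0.073 | 20.7 |

For weak signals, unusually small energies are as informative as unusually large ones. Two-sided rules are familiar for independent sensors ([3], [14]). The feedback factor grows like $(2/c_*)\log(1/p)$ as $p\to0$.

Take identical sensors with $r=10^4$, $p=0.05$, $q_j=0.95$ and packets of 256 bits. The two summands in (5) are then equal at about 8100 sensors without feedback, and at about 590 sensors with feedback. The five-sensor simulations of [13] are far from the limit (2), whereas (9) holds for every $N$.

## 6 CONCLUSIONS

Under (1)–(3) we have solved the joint design of features, censoring and fusion asymptotically. Without feedback, dependence changes the best content of a packet, but energy censoring remains optimal. With feedback, censoring also selects coherent information.

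Several cases remain open. They include bounded packet size, coloured spectra, repeated transmissions, and an activity constraint that holds only on average over feedback histories. We have also not determined the optimal risk for unknown delays when $\mathcal C$ does not vanish.

## APPENDICES

We write $\gamma=N(0,I)$, and $\|\cdot\|_a$ for the norm of $L^a(\gamma)$. The Ornstein–Uhlenbeck operator $T_\rho$ multiplies the Hermite component of order $n$ by $\rho^n$. We use the following standard facts ([4]), where $\ell$ is a probability density with respect to $\gamma$ and $D(\ell)=\int\ell\log\ell\,d\gamma$.

- Hypercontractivity: $\|T_\rho u\|_b\le\|u\|_a$ if $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$.
- The logarithmic Sobolev inequality $D(\ell)\le\frac12\int|\nabla\log\ell|^2\ell\,d\gamma$, and its consequence $D(T_\rho\ell)\le\rho^2D(\ell)$.
- If $u$ is 1-Lipschitz, then $\operatorname{Var}_\gamma u\le1$ and $\int u\ell\,d\gamma-\int u\,d\gamma\le\sqrt{2D(\ell)}$.

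We also use the martingale Central Limit Theorem ([11]) and Le Cam's lemmas ([20], Ch. 6).

For a fixed trajectory, $O_j$ can be absorbed into the encoder, so we take $O_j=I$. In Appendices B–E we assume (2), which gives
$$s^2r=O(1/N),\qquad s^2Nk=O(1/N),\qquad sN\to0.$$
By passing to subsequences we may assume that $\mathcal E$ and $\mathcal C$ converge. The estimates in Appendices B–D hold for every sequence of protocols.

## A Inequalities for One Sensor

**Lemma 1** *Let $Y$ be the received output of a randomized encoder of $\varepsilon\sim\gamma$, with at most $e^k$ packets, transmission probability $\tilde p$ and delivery probability $q$. Put $\zeta=E(\varepsilon|Y)$ and $J=E\zeta\zeta'$. Then:*

*(i) $Ee^{v'\zeta}\le e^{|v|^2/2}$ for all $v$, $J\preceq I$, $Ee^{|\zeta|^2/4}\le e^k$, $E|\zeta|^4=O(k^2)$ and $\operatorname{tr}J\le2q\tilde pk+2$.*

*(ii) $\|J\|_F\le q\tilde p\sqrt{2c_*k}+3$.*

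*(iii) If $\tilde p\le p$ and $V=V(\varepsilon)\sim N(0,1)$, then $E[E(V|Y)^2]\le q\kappa$.*

Trace bounds as in (i) are known from [5].

**Proof.** (i) The first two claims follow from Jensen's inequality. Let $\pi_y=P(Y=y)$, and let $D_y$ be the divergence from $\gamma$ of the law of $\varepsilon$ given $Y=y$. This law has density at most $1/\pi_y$. Denote its coordinate variances by $v_i$. The maximum entropy property of the normal distribution gives
$$\sum_i(\zeta_i^2+v_i-1-\log v_i)\le2D_y\le2\log(1/\pi_y). \tag{A.1}$$
In particular $|\zeta|^2\le2\log(1/\pi_Y)$. Hence $Ee^{|\zeta|^2/4}\le\sum_y\sqrt{\pi_y}\le\sqrt{1+e^k}\le e^k$. Then $Ee^{|\zeta|^2/(4k)}\le e$, which bounds the fourth moment. Also $\operatorname{tr}J$ is at most twice the entropy of $Y$, and this entropy is at most $\log2+q\tilde pk$.

(ii) Put $w=q\tilde p$, which we may assume positive. Choose orthonormal coordinates in which $B=E(\zeta\zeta'|Y\neq\emptyset)$ is diagonal, with entries $b_i$. Let
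$$\delta_i=E(\varepsilon_i^2-1|Y\ne\emptyset),\qquad c_i=E(v_i|Y\ne\emptyset)=1+\delta_i-b_i.$$
Averaging (A.1) over $Y\neq\emptyset$ and using convexity,
$$\sum_i(b_i+c_i-1-\log c_i)\le2k+2\log(1/w).$$
Put $u_i=\min\{b_i,(1-c_i)_+\}\in[0,1)$, so that $0\le b_i-u_i\le|\delta_i|$. The function $c-1-\log c$ is nonnegative, and decreasing on $(0,1]$. Therefore the $i$th summand is at least $-\log(1-u_i)$, which is at least $u_i^2/c_*$ by (4).

Bessel's inequality, applied to $P(Y\ne\emptyset|\varepsilon)$ and the orthonormal variables $(\varepsilon_i^2-1)/\sqrt2$, gives $w^2\sum_i\delta_i^2\le2w$. Thus
$$\|wB\|_F\le w\sqrt{2c_*k}+w\sqrt{2c_*\log(1/w)}+\sqrt{2w}.$$
The last two terms are at most $0.4$ and $\sqrt2$. The outcome $\emptyset$ adds at most $2\pi_\emptyset\log(1/\pi_\emptyset)\le2/e$ to $\|J\|_F$. These three numbers sum to less than 3.

(iii) Let $\sigma=P(\text{transmit}|\varepsilon)$. Delivered packets contribute at most $qE(V^2\sigma)$. The outcome $\emptyset$ contributes zero if $\tilde p=1$, and otherwise
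$$\frac{q^2(EV\sigma)^2}{1-q\tilde p}\le\frac{q(EV\sigma)^2}{1-\tilde p}.$$
The total is therefore at most $q\{1-\min_aE[(V-a)^2(1-\sigma)]\}$. Since $E(1-\sigma)\ge1-p$, the last expectation is at least the integral over $[0,1-p]$ of the quantile function of $(V-a)^2$. This variable is stochastically at least as large as $V^2$, so the integral is at least $1-\kappa$. □

## B The Predictive Density

Under $H_1$ and given $\mathcal F_{j-1}$, let $\ell_j$ and $g_j$ be the densities of $X$ and $Z_j$ with respect to $\gamma$. Put $m_j=E_1(X|\mathcal F_{j-1})$ and
$$W_j(z)=\sqrt{s_j}\,m_j'z+\frac{s_j}2(|z|^2-r),\qquad \omega_j^2=\|W_j\|_2^2=s_j|m_j|^2+\frac{rs_j^2}2.$$

**Proposition 1** *Uniformly in $j$, both $E_1\|g_j-1-W_j\|_2^2$ and $E_1\|W_j\|_4^4$ are $O(N^{-2})$.*

The proof needs a variant of the exponential integrability inequalities in [7].

**Lemma 2** *Let $\ell$ be a smooth, positive and bounded density with respect to $\gamma$. For $\eta>0$, put $F=\eta(1+\eta)|\nabla\log\ell|^2/2$. Then $\|\ell\|_{1+\eta}\le\int e^F\ell\,d\gamma$.*

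**Proof.** Put $b=\log\int\ell^{1+\eta}d\gamma$, $d\nu=e^{-b}\ell^{1+\eta}d\gamma$ and $a=\int\log\ell\,d\nu$. The divergences of $\nu$ from $\gamma$ and from $\ell\gamma$ are $(1+\eta)a-b$ and $\eta a-b$. The logarithmic Sobolev inequality and the variational formula for divergence give
$$(1+\eta)a-b\le\frac{1+\eta}\eta\int F\,d\nu\le\frac{1+\eta}\eta\Big(\eta a-b+\log\int e^F\ell\,d\gamma\Big).$$
The terms with $a$ cancel, leaving $b/(1+\eta)\le\log\int e^F\ell\,d\gamma$. □

**Proof of Proposition 1.** Define
$$\zeta_i=E_1(\varepsilon_i|X,\mathcal F_i),\qquad S_j=\sum_{i<j}\sqrt{s_i}\,\zeta_i.$$
Given $(X,\mathcal F_{i-1})$, the output $Y_i$ is an encoding of $\varepsilon_i$. Hence Lemma 1 applies conditionally, and the $\zeta_i$ are martingale differences.

The density $\ell_j(x)$ is proportional to $\prod_{i<j}P_1(Y_i|X=x,\mathcal F_{i-1})$. Each factor is a Gaussian smoothing of a $[0,1]$-valued function, so $\ell_j$ is smooth, positive and bounded. Differentiation and Gaussian integration by parts give
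$$\nabla\log\ell_j(X)=S_j,\qquad m_j=E_1(S_j|\mathcal F_{j-1}). \tag{B.1}$$

For $0\le t\le1/(8s)$, the Cauchy–Schwarz inequality and Lemma 1(i) yield
$$E_1\big(e^{t|S_{i+1}|^2}\,\big|\,X,\mathcal F_{i-1}\big)\le\exp\big\{(t+4st^2)|S_i|^2+4tsk\big\}.$$
Iterate backwards from $t_0=1/(16sNk)$. As long as the coefficient is at most $2t_0$, each step raises it by at most $16st_0^2\le t_0/N$. It therefore never exceeds $2t_0$, and
$$E_1\exp\{|S_j|^2/(16sNk)\}\le e^{1/2}. \tag{B.2}$$
By (B.1), $E_1(s|m_j|^2)^2=O((s^2Nk)^2)=O(N^{-2})$. Hypercontractivity gives $\|W_j\|_4\le3\omega_j$, which proves the second claim.

Take $\eta=1/\{32(1+sNk)\}$. Lemma 2, Jensen's inequality and (B.2) give $E_1\|\ell_j\|_{1+\eta}^2\le e^{1/2}$. Notice that $s/\eta=O(1/N)$.

Let $h_t$ be the density of $N(0,(1+t)I)$ with respect to $\gamma$, and $\rho^2=s_j/(1+s_j)$. By Bayes' formula,
$$g_j(z)=h_{s_j}(z)\,(T_\rho\ell_j)\big(z/\sqrt{1+s_j}\big). \tag{B.3}$$
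Write $T_\rho\ell_j(z)=1+\rho m_j'z+e_j(z)$, where $e_j$ contains the Hermite orders two and higher. Eventually $3\rho^2\le\eta$, and two applications of hypercontractivity give
$$\|e_j\|_4\le\|T_{\sqrt3}e_j\|_2\le\frac{3\rho^2}\eta\|T_{\sqrt\eta}\ell_j\|_2\le\frac{3s}\eta\|\ell_j\|_{1+\eta}. \tag{B.4}$$
We have $\|h_t\|_2^2=(1-t^2)^{-r/2}$ and $h_t=T_{1/\sqrt3}h_{3t}$. Thus $h=h_{s_j}$ satisfies $\|h-1\|_4=O(N^{-1/2})$. Now decompose
$$g_j-1-W_j=\Big[h-1-\frac{s_j}2(|z|^2-r)\Big]+\Big[\frac h{1+s_j}-1\Big]\sqrt{s_j}\,m_j'z+h\,e_j\Big(\frac z{\sqrt{1+s_j}}\Big).$$
The first term has squared norm $(1-s_j^2)^{-r/2}-1-rs_j^2/2=O(N^{-2})$. By the Cauchy–Schwarz inequality, the second has squared norm $O(s|m_j|^2/N)$, and the third at most $(\int h^3d\gamma)^{1/2}\|e_j\|_4^2$. By (B.2) and (B.4), both have expectation $O(N^{-2})$. □

## C Information Reaching the Fusion Center

Put $w_j=E_0(W_j(Z_j)|\mathcal F_j)$ and $v_j=E_0(w_j^2|\mathcal F_{j-1})$.

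**Proposition 2** *Every sequence of feedback protocols satisfies $\sum_jv_j\le d_{\rm fb}^2+o_{P_1}(1)$. Every sequence of parallel protocols satisfies $\sum_jv_j\le d_{\rm par}^2+o_{P_1}(1)$.*

Call variables $\Delta_j$ **negligible** if $\max_jE|\Delta_j|=o(1/(sN))$. Then $\sum_js_j|\Delta_j|\to0$ in probability. By (2), a bound $o(sNk)$ suffices.

**Proof.** We first transfer the activity constraint to $H_1$. Let $p_i^0\le p$ be the left side of (3), and let
$$p_i(x)=P_1(\text{Sensor }i\text{ transmits}\mid X=x,\mathcal F_{i-1}).$$
This function is $\sqrt s$-Lipschitz, and its $\gamma$-mean is within $\|h_{s_i}-1\|_2$ of $p_i^0$. Therefore
$$E_1|p_i(X)-p_i^0|\le\|h_{s_i}-1\|_2+\sqrt s+\sqrt{2sE_1D(\ell_i)}=O(N^{-1/2}), \tag{C.1}$$
since $E_1D(\ell_i)\le E_1|S_i|^2/2=O(sNk)$.

Next let $J_i=E_1(\zeta_i\zeta_i'|X,\mathcal F_{i-1})$, and let $A$ be $\mathcal F_0$-measurable with $0\preceq A\preceq I$. Then
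$$S_j'AS_j-\sum_{i<j}s_i\operatorname{tr}(AJ_i)=2\sum_{i<j}\sqrt{s_i}\,S_i'A\zeta_i+\sum_{i<j}s_i\{\zeta_i'A\zeta_i-\operatorname{tr}(AJ_i)\}. \tag{C.2}$$
Both sums on the right are martingales. By Lemma 1(i) their $L^2$ norms are $O(sN\sqrt k)$ and $O(sk\sqrt N)$, so they are negligible. Jensen's inequality and (B.1) give
$$m_j'Am_j\le\sum_{i<j}s_iE_1\{\operatorname{tr}(AJ_i)|\mathcal F_{j-1}\}+\text{negligible}. \tag{C.3}$$

*Feedback protocols.* Take $A=I$. By Lemma 1(i) and (C.1),
$$|m_j|^2\le2pk\sum_{i<j}q_is_i+\text{negligible}.$$
Choose a hyperplane orthogonal to $m_j$. In $W_j$, replace $|z|^2-r$ by $\sqrt{2r}$ times the normal score of the energy in this hyperplane. This turns $W_j/\omega_j$ into an exactly standard normal variable, with an $L^2$ error that is uniformly $o(1)$. Lemma 1(iii) gives
$$v_j\le(q_j\kappa+o(1))\,\omega_j^2. \tag{C.4}$$
Since $\sum_j\omega_j^2=O_{P_1}(1)$,
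$$\sum_jv_j\le\kappa\mathcal E+2\kappa pk\sum_{i<j}q_iq_js_is_j+o_{P_1}(1)\le d_{\rm fb}^2+o_{P_1}(1).$$

*Parallel protocols.* Put $\zeta_j^0=E_0(Z_j|\mathcal F_j)$, and
$$J_j^0=E_0(\zeta_j^0\zeta_j^{0\prime}|\mathcal F_{j-1}),\qquad u_j=E_0\{\zeta_j^0(|Z_j|^2-r)|\mathcal F_{j-1}\}.$$
Without feedback these are $\mathcal F_0$-measurable, and $|u_j|^2\le2r$. Expand $v_j$ and apply Lemma 1(iii) to the normal score of the energy. This gives
$$v_j\le(q_j\kappa+o(1))\frac{rs_j^2}2+s_j^{3/2}m_j'u_j+s_jm_j'J_j^0m_j.$$
Since $E_1(m_j'u_j)^2\le E_1(S_j'u_j)^2\le2rsN$, the middle terms sum to $O(sN\cdot s\sqrt{Nr})=o(1)$ in $L^1$.

For the last terms, use (C.3) with $A=J_j^0$. By Lemma 1(ii),
$$\operatorname{tr}(J_j^0J_i)\le\|J_j^0\|_F\|J_i\|_F\le2c_*kp^2q_iq_j+O\big(k|p_i(X)-p_i^0|+\sqrt k\big).$$
In view of (C.1), these terms sum to at most
$$2c_*kp^2\sum_{i<j}q_iq_js_is_j+o_{P_1}(1)\le c_*p^2\mathcal C+o_{P_1}(1).\qquad\square$$

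## D Asymptotic Normality

Let $\Lambda_j$ be the likelihood ratio on $\mathcal F_j$.

**Proposition 3** *Suppose that $P_1(\sum_jv_j>\sigma^2)\to0$ for a constant $\sigma>0$. Then $P_0$ and $P_1$ are mutually contiguous on $\mathcal F_N$, and*
$$\log\Lambda_N=\sum_jw_j-\frac12\sum_jv_j+o_{P_0}(1). \tag{D.1}$$
*Moreover:*

*(i) Tests of level $\alpha$ have detection probability at most $\Phi(\sigma-z_\alpha)+o(1)$.*

*(ii) Let $\tau_j$ be $\mathcal F_j$-martingale differences under $P_0$. Suppose that, in $P_0$-probability,*
$$\sum_jE_0(\tau_j^2|\mathcal F_{j-1})\to a^2,\quad \sum_jE_0(\tau_jW_j|\mathcal F_{j-1})\to a^2,\quad \sum_jE_0(\tau_j^4|\mathcal F_{j-1})\to0,$$
*with $a$ constant. Then $\sum_j\tau_j$ tends in law to $N(0,a^2)$ under $H_0$ and to $N(a^2,a^2)$ under $H_1$.*

**Proof.** We have $\Lambda_j/\Lambda_{j-1}=E_0(g_j(Z_j)|\mathcal F_j)=1+w_j+\tilde e_j$. Here $\tilde e_j$ is a $P_0$-martingale difference with conditional variance at most $\|g_j-1-W_j\|_2^2$.

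Let $\chi_j$ be the $\mathcal F_{j-1}$-measurable indicator of the event
$$\sum_{i\le j}v_i\le\sigma^2,\qquad \sum_{i\le j}\big(\|g_i-1-W_i\|_2^2+\|W_i\|_4^4\big)\le N^{-1/2}.$$
By Proposition 1, $P_1(\chi_N=0)\to0$. Under $P_0$, the defining bounds show that
$$\sum\chi_j\tilde e_j,\qquad \sum\chi_j\tilde e_j^2,\qquad \sum\chi_jw_j^4,\qquad \sum\chi_j(w_j^2-v_j)$$
all tend to zero in probability. By Taylor expansion, the stopped ratio $\tilde\Lambda=\prod_j\{1+\chi_j(w_j+\tilde e_j)\}$ satisfies
$$\log\tilde\Lambda=\sum_j\chi_jw_j-\frac12\sum_j\chi_jv_j+o_{P_0}(1).$$
In particular $\log\tilde\Lambda$ is tight. Splitting according to the first $j$ with $\chi_j=0$ gives $E_0(\tilde\Lambda1_{\{\chi_N=0\}})=P_1(\chi_N=0)\to0$. Hence $P_0(\chi_N=0)\to0$, and (D.1) follows.

Now give the fusion center $N$ extra observations, conditionally independent given $\mathcal F_N$. They are $N(0,1)$ under $H_0$ and $N(\mu,1)$ under $H_1$, where $\mu\geq0$ and $N\mu^2=\sigma^2-\sum_j\chi_jv_j$. Under $P_0$, the enlarged log likelihood ratio equals $-\sigma^2/2+o_{P_0}(1)$ plus a martingale with total conditional variance exactly $\sigma^2$. The conditional fourth moments of its increments have a sum tending to zero. The log likelihood ratio therefore tends in law to $N(-\sigma^2/2,\sigma^2)$.

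Le Cam's first lemma gives mutual contiguity. His third lemma and the Neyman–Pearson lemma give (i) for the enlarged experiment, and hence for the original one.

In (ii), $E_0(\tau_jw_j|\mathcal F_{j-1})=E_0(\tau_jW_j|\mathcal F_{j-1})$. Thus $\sum_j\tau_j$ and the enlarged log likelihood ratio are asymptotically jointly normal with covariance $a^2$, and the third lemma applies again. □

## E Attaining the Bound

Consider the detectors of Section 4.2 with $f,x,\delta,M$ fixed. For the parallel detector put $A_j=Q_j$.

In both detectors, $R_i$ and $\xi_i$ are computed from disjoint coordinates. They are therefore independent given $\mathcal F_{i-1}$ under $H_0$, and given $(X,\mathcal F_{i-1})$ under $H_1$. Under $H_0$, $G_i$ and $V_i$ are conditionally standard normal, so (3) holds with equality.

**Lemma 3** *Put $\mu_j=p\sum_{i<j}q_is_i\operatorname{tr}(A_jQ_i)$. Then $\hat m_j'A_j\hat m_j-\mu_j$ is negligible under $P_0$, and $m_j'A_j\hat m_j-\mu_j$ is negligible under $P_1$. Also $E_0|\hat m_j|^4=O((sNk)^2)$.*

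**Proof.** Under $P_0$, the vectors $R_i\xi_i$ are martingale differences with squared length $O(k)$ and conditional covariance $pq_iQ_i\preceq I$. The first and last claims follow from (C.2) with these vectors in place of $\zeta_i$, taking $A=A_j$ and $A=I$.

Since $m_j'A_j\hat m_j=E_1(X'A_j\hat m_j|\mathcal F_{j-1})$, it remains to study
$$X'A_j\hat m_j=\sum_{i<j}\sqrt{s_i}\,R_iX'A_j\xi_i. \tag{E.1}$$
The centroid map is bounded. Hence the mean centroid of $y+\varepsilon$, as a function of $y\in\mathbb R^n$, has bounded second derivatives. It vanishes at $y=0$, where its derivative is the corresponding block of $Q_i$. Let $X_b$ run over the blocks of $X$ in the group of Sensor $i$. Since $A_j$ is block diagonal,
$$a_i:=E_1(X'A_j\xi_i|X)=\sqrt{s_i}\,X'A_jQ_iX+O\Big(s\sum_b|X_b|^3\Big).$$
This differs from $\sqrt{s_i}\operatorname{tr}(A_jQ_i)$ by $O(\sqrt{sk}+sk)$ in $L^2$. Together with (C.1), it follows that the compensator $\sum_{i<j}\sqrt{s_i}\,q_ip_i(X)a_i$ of (E.1) equals $\mu_j$ up to an $L^1$ error $o(sNk)$.

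Given $X$, the blocks of $\xi_i$ are independent and bounded. Thus $E_1(X'A_j\xi_i)^2=O(k+sk^2)$, and the martingale part of (E.1) has $L^2$ norm $O(\sqrt{sNk}+sk\sqrt N)$. After multiplication by $sN$ this is $O(\sqrt{sN}+N^{-1/2})=o(1)$. □

**Proof of Theorem 1.** The upper bounds follow from Propositions 2 and 3(i), with $\sigma$ any constant larger than the limit of $d_{\rm par}$ or $d_{\rm fb}$.

For the lower bounds we verify Proposition 3(ii). The variables (7) and (8) are conditionally centered under $H_0$. Their conditional fourth moments are $O((s^2r+s|\hat m_j|^2)^2)$, and by Lemma 3 these have a sum with expectation $O(1/N)$.

Only $o(r)$ coordinates are reserved. Therefore $W_j$ is within $o(N^{-1/2})$ in $L^2$ of
$$\tilde W_j=\sqrt{s_j}\,m_j'Z_j+s_j\sqrt{r/2}\,G_j.$$
The summed conditional variances of $\tau_j$ are bounded in probability, so by the Cauchy–Schwarz inequality we may use $\tilde W_j$ in the covariance condition. The unreserved coordinates contribute nothing through $m_j'Z_j$, since $\tau_j$ is even in them.

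For the parallel detector, independence of $(R_j,G_j)$ and the reserved coordinates gives
$$\begin{aligned}E_0(\tau_j^2|\mathcal F_{j-1})&=q_j\kappa_frs_j^2/2+pq_js_j\,\hat m_j'Q_j\hat m_j,\\ E_0(\tau_j\tilde W_j|\mathcal F_{j-1})&=q_j\kappa_frs_j^2/2+pq_js_j\,m_j'Q_j\hat m_j.\end{aligned}$$
By Lemma 3, contiguity and $s^2Nk\to0$, both sums over $j$ equal
$$\kappa_f\mathcal E+p^2\mathcal C\,\frac{\|Q_1\|_F^2}{2k}+o_{P_0}(1). \tag{E.2}$$

For the feedback detector, $G_j$ and the reserved coordinates are jointly standard normal. Regression on $V_j$ gives
$$\begin{aligned}E_0(\tau_j^2|\mathcal F_{j-1})&=q_j\kappa_f\big(rs_j^2/2+s_j\hat m_j'A_j\hat m_j\big),\\ E_0(\tau_j\tilde W_j|\mathcal F_{j-1})&=q_j\kappa_f\big(rs_j^2/2+s_jm_j'A_j\hat m_j\big).\end{aligned}$$
Here $\operatorname{tr}(A_jQ_i)=\operatorname{tr}Q_1\le2k$, except for at most $N^2/M$ pairs $i<j$ in the same group, where it is zero. So both sums equal the same deterministic quantity
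$$\kappa_f\mathcal E+\kappa_fp\,\mathcal C\,\frac{\operatorname{tr}Q_1}{2k}-O(1/M), \tag{E.3}$$
up to $o_{P_0}(1)$. The constant in $O(1/M)$ depends only on (2).

Along a subsequence, (E.2) or (E.3) tends to some $a^2$. If $a>0$, Proposition 3(ii) shows that thresholding $T$ at level $\alpha$ gives limiting detection probability $\Phi(a-z_\alpha)$. If $a=0$, a trivial randomized test does so. By (6), $a$ comes arbitrarily close to the limit of $d_{\rm par}$ as $f$ is refined and $\delta\to0$. For $d_{\rm fb}$ we also let $x\to0$ and $M\to\infty$. □

**Proof of Corollary 1.** The posterior of $X$ is rotation invariant, so $m_j=0$. The upper bound follows from (C.4) and Proposition 3(i). The parallel detector with no reserved coordinates attains it. □

**Proof of Corollary 2.** Replacing $X$ by $\sqrt rX/|X|$ changes the law of all raw data by at most $\sqrt{sN}\,E\big||X|-\sqrt r\big|\to0$ in total variation. Hence Theorem 1 holds for the uniform prior on the sphere, and this bounds the minimum detection probability from above. Conversely, let all sensors first apply one shared, uniformly distributed orthogonal matrix. This preserves (3) and makes the detection probability at every point of the sphere equal to its average. □

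## F Optimality of Naive Bayes

**Proof of Theorem 2.** (i) Fix $\psi$. The identities (B.1) and (B.3) do not require (2). By the chain rule, data processing and (B.3),
$$D(P_\psi\|P_\psi^{\rm NB})\le\sum_jE_\psi D(T_{\rho_j}\ell_j)\le\sum_js_jE_\psi D(\ell_j)\le\frac12\sum_js_jE_\psi|S_j|^2,$$
where $\rho_j^2=s_j/(1+s_j)$. By (A.1) and orthogonality of martingale differences, $E_\psi|S_j|^2\le2\log(1+e^k)\sum_{i<j}s_i$. This proves (9).

(ii) By (9) and Pinsker's inequality, replacing $P_\psi$ by $P_\psi^{\rm NB}$ changes all risks by $o(1)$, uniformly. It therefore suffices to compare the minimal risks of protocols under the Naive Bayes laws.

Under these laws, the likelihood ratio of the raw data has null second moment $\prod_j(1-s_j(\psi)^2)^{-r/2}=O(1)$, uniformly in $\psi$. The average of this ratio over $n$ independent draws from $\Pi$ thus approximates its $\Pi$-mean with mean squared error $O(1/n)$. Hence there are $\psi_1,\dots,\psi_n$ whose equal mixture is within $O(n^{-1/2})$ of the $\Pi$-mixture in total variation. By data processing, this holds for every protocol. We may therefore treat such priors with $n$ fixed, and let $n\to\infty$ afterwards.

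Put $c_{jl}=s_j(\psi_l)\sqrt{r/2}=O(N^{-1/2})$. Along a subsequence, $\kappa\sum_jq_jc_{jl}c_{jl'}$ converges to the entries of a matrix $K$. For any protocol let
$$y_j=E_0(G_j|\mathcal F_j),\qquad b_j=E_0(y_j^2|\mathcal F_{j-1}),$$
so that $b_j\le q_j\kappa$ by Lemma 1(iii).

Under $P_{\psi_l}^{\rm NB}$ the predictive density is $h_{s_j(\psi_l)}$, and $\sum_j\|h_{s_j(\psi_l)}-1-c_{jl}G_j\|_2^2\to0$. The proof of (D.1) therefore shows that the likelihood ratios satisfy
$$\log\Lambda^{(l)}=\sum_jc_{jl}y_j-\frac12\sum_jc_{jl}^2b_j+o_{P_0}(1).$$

For each $j$, give the fusion center an extra, conditionally independent observation. It is $N(0,1)$ under $H_0$ and $N(c_{jl}\sqrt{q_j\kappa-b_j},1)$ under $\psi_l$. This cannot increase the minimal risk. By the martingale Central Limit Theorem, the vector of enlarged log likelihood ratios tends under $P_0$ to $N(-\frac12\operatorname{diag}K,K)$, whatever the protocol.

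The minimal risk of an experiment is $E_0\min\{a_0,\,a_1n^{-1}\sum_l\Lambda^{(l)}\}$. This is the expectation of a bounded continuous function of the log likelihood ratios, so all enlarged experiments have the same limiting risk.

For the energy protocol, symmetry gives $y_j=R_jf(G_j)$ and $b_j=q_j\kappa_f$. Since $\kappa_f\to\kappa$, it reaches this limit without extra observations. Naive Bayes fusion attains its minimal risk under the Naive Bayes laws by definition. □
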